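\documentclass[12pt]{article}
\usepackage[a4paper,margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sumi}{\sum_{i=1}^n}
\newcommand{\re}{\operatorname{Re}}

\title{\bf Cumulative Incidence Function Estimation Based on Biobank Records with a Finite Look-Back:\\ Sharp Bounds and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biobank analyses often take the age at diagnosis from the first diagnostic record. When the linked records cover at most $w$ years of each life, prevalent cases can be mistaken for incident ones, and a washout period does not remove the bias. This work determines what can be learned about the cumulative incidence function (CIF) over an age span $D>w$, assuming independent entry and censoring and follow-up of some participants at every age in the span. (1) With no model for repeated records, we give explicit bounds, which are sharp whenever the upper one is at most the survival probability. (2) Suppose that each gap between records has its own latent constant rates of recurrence and excess death, on top of an unknown background mortality. Under boundedness conditions, the CIF is identified for every $w>0$, and the minimax rate is $n^{-\arcsin(w/D)/\pi}$ up to logarithms. (3) Suppose that records follow a Poisson model with an arbitrary frailty and that patient mortality depends only on age. Under boundedness conditions, the minimax rate is $n^{-\min(1/2,\,w/D)}$ up to logarithms, with $w/D$ measured on the scale of the unknown baseline recording intensity. In this model, root-$n$ estimation is possible when the records cover more than half of the span and impossible when they cover less than half.
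\end{abstract}

\noindent{\bf keywords:} Delayed entry, Illness-death model, Minimax rate, Prevalent cases, Washout period.

\section{Introduction}

This paper concerns the estimation of disease incidence from a biobank whose linked health records cover only part of each participant's life. The setting is the illness-death model. Let $T_1$ be the age at first diagnosis and $T_2$ the age at death, with $T_1=\infty$ for a person who is never diagnosed. A patient usually generates more than one diagnostic record. Write $\cN$ for the finite set of ages at which a record would be made had the registry always existed, so that $T_1=\min\cN$. We fix a starting age $t_0$ and ignore earlier records. The target is
$$
G_1(t)=\Pr(T_1\le t\mid T_2>t_0).
$$
This is the usual cumulative incidence function (CIF) for a disease that does not occur before $t_0$. Otherwise it is the probability of at least one record in $(t_0,t]$.

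A biobank recruits at ages between $c_L$ and $c_U$, and its linked records begin on some calendar date. Ten years of look-back and fifteen years of follow-up give a window of $w=25$ years per person, whereas the risk between ages 45 and 85 concerns a span of $D=40$ years. Nobody is observed over the whole span. The first visible record of an older participant may be a new diagnosis, or it may be a recurrence of a diagnosis made before the records began.

Existing nonparametric estimators assume that this distinction is known. The estimator of \citet{aj}, adjusted for delayed entry, must exclude the prevalent cases. \citet{gzs} use the prevalent cases who die during follow-up, and \citet{zg} obtain a root-$n$ estimator that uses all cases. \citet{kg} use prevalent cases in regression. The last three methods need the true age at onset of the prevalent cases that they use.

Applied work usually imposes a washout: a record counts as incident only if a stated period before it is free of records. Every longer gap between two records then creates a false incident case. \citet{brameld} correct for this by modelling the time back to the previous admission. \citet{hallas} and \citet{stovring} separate prevalent from incident cases through the waiting time to the first visible record, graphically and parametrically. We know of no sharp bounds or optimal rates for this problem.

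The present work supplies both, under independent entry and censoring. Theorem 1 gives bounds that need no model for the records, and shows that they are sharp unless the upper bound exceeds the survival probability. Theorems 2 and 3 remove the washout bias in two infinite-dimensional models. In the first, each gap has its own latent rates of recurrence and excess death, and background mortality is an unknown function of age. In the second, records follow a Poisson frailty model, the frailty has an arbitrary joint distribution with the onset age, and patient mortality depends only on age. Both theorems need boundedness conditions. Theorem 4 shows that both rates are optimal up to logarithms. The main device is to attribute a false incident case to the record that precedes the long gap. One can look forward from that record without knowing whether it was the first.

Several tools come from other fields. The upper bound of Theorem 1 is an inequality of the type of \citet{hunter}. \citet{bg} found the arcsine exponent for deterministic extrapolation of a completely monotone function. Here the function is seen only after multiplication by an unknown, possibly rough, age effect, and we show that this costs nothing in the exponent. The second model leads to the extrapolation problem for unseen species \citep{gt,osw}. Its optimal exponent is due to \citet{pw}, whose complex-analytic method we follow in Theorem 4(b).

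\section{CIF Estimators}

Fix $t$ with $D=t-t_0>w$, and let $\tau\ge t$ be the oldest age under study. For subject $i$, let $A_i$ be the age at which records begin, $R_i$ the recruitment age and $C_i$ the censoring age. Put $V_i=\min(T_{2i},C_i)$. We observe $A_i$, $R_i$, $V_i$, $I(T_{2i}\le C_i)$ and $\cN_i\cap(A_i,V_i]$. The $n$ subjects are independent draws from the population, conditional on $T_2>R$. Throughout, $B$ is a fixed large constant.

\begin{enumerate}
\item[A.1] In the population, $(A,R,C)$ is independent of $(\cN,T_2)$, with $A\le R\le C\le\tau$ and $C-A\le w$. The age $T_2$ is continuous, $\Pr(T_2>t)\ge1/B$, and
$$
\Pr(A\le s,\ R<v\le C)\ge\{w-(v-s)\}/B\qquad\text{for } t_0\le s<v\le t,\ v-s<w .
$$
\end{enumerate}
For example, the last condition holds with a fixed look-back $L$ and a fixed follow-up $F>0$, where $w=L+F$, if $R$ has a density bounded below on $[c_L,c_U]$, $t_0>c_L$ and $t<c_U+F$.

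From now on, probabilities that concern only the life history are conditional on $T_2>t_0$, and $S(v)=\Pr(T_2\ge v)$. All $O_P$ statements are uniform over the laws that satisfy the stated assumptions with the same constants. Define
$$
Y_i(s,v)=I(A_i\le s,\ R_i<v\le V_i),\qquad K(s,v)=S(v)/E\{Y_i(s,v)\}.
$$
Thus $Y_i(s,v)=1$ when subject $i$ is under follow-up at age $v$ and the records in $(s,v]$ are visible. By independence, for any bounded function $\xi$ of the life history,
\begin{equation}\label{ipw}
E\{\xi_i\,Y_i(s,v)K(s,v)\}=E\{\xi\, I(T_2\ge v)\}.
\end{equation}
The same holds for sums over ages $v$ determined by the life history, such as the record ages. We estimate $K$ by $\widehat K(s,v)=\widehat S(v)/\bar Y(s,v)$, where $\bar Y=n^{-1}\sum_iY_i$ and $-\log\widehat S$ is the delayed-entry Nelson--Aalen estimator for death, started at $t_0$. These are the weights of \citet{gzs} with the added requirement $A_i\le s$.

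\subsection{The Washout Estimator and Sharp Bounds}

For $0<\delta\le w/4$, put $s_j=t_0+j\delta$, $I_j=(s_{j-1},s_j]$ and $b=w-2\delta$. Let $s(v)$ be the largest $s_j$, $j\ge1$, with $s_j+b<v$, and let $s(v)=t_0$ if there is none. Then $v-s(v)\le w-\delta$. Call a record at age $v$ \emph{apparently first} if there is no record in $(s(v),v)$. Let $W(x)$ be the expected number of such records by age $x$. The washout estimator is
$$
\widehat W(x)=\frac1n\sumi\ \sum_{v\in\cN_i,\,v\le x}I\{\cN_i\cap(s(v),v)=\emptyset\}\,Y_i(s(v),v)\,\widehat K(s(v),v).
$$
An apparently first record is either the true first record, or it follows a record in exactly one $I_j$ with $s_j+b<v$. Therefore
\begin{equation}\label{dec}
G_1(x)=W(x)-\sum_{j\ge1}p_j(x),
\end{equation}
where
$$
p_j(x)=\Pr\{\cN\cap I_j\neq\emptyset\text{ and the first record after }s_j\text{ lies in }(s_j+b,x]\}.
$$

We first ask what can be said without a model. Say that an \emph{episode} starts at a record at age $v$ if there is no record in $(v-w,v)$. It \emph{closes} at age $s+w$ if a record at age $s$ is followed by neither a record nor death in $(s,s+w)$. Let $\alpha(v)$ and $\beta(v)$ be the expected numbers of episodes started and closed by age $v$. As $\delta\to0$, $W(t)$ tends to $\alpha(t)$.

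\begin{theorem}
If Assumption A.1 holds, then $\alpha$ and $\beta$ are identified on $[t_0,t]$ and
$$
\sup_{v\le t}\{\alpha(v)-\beta(v)\}\ \le\ G_1(t)\ \le\ \alpha(t).
$$
If $\alpha(t)\le S(t)$, every number in this interval equals $G_1(t)$ for some law of the life history that gives the same distribution of the observed data.
\end{theorem}

The proof is in Appendix 1. To go further, one needs a model for the gaps.

\subsection{The Proposed Estimator with Gap-Specific Rates}

Let $0\le\ell<w$ be known. We leave the first $\ell$ years after each record unrestricted, which allows for scheduled visits and early deaths. After that, and until the next event, suppose that the hazard of a new record is $\Theta$ and the hazard of death at age $v$ is $\mu_0(v)+\Theta'$. The latent rates $\Theta,\Theta'\ge0$ may depend on each other and on the whole past, and they may change at every record. The background mortality $\mu_0$ is unknown. The expected density of consecutive records at ages $s$ and $v$ is then
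\begin{equation}\label{h}
h(s,v)=m(v)\int_{[0,\infty)} e^{-\theta(v-s-\ell)}\,\pi_s(d\theta),\qquad t_0<s,\quad s+\ell<v\le\tau .
\end{equation}
Here $m(v)=\exp(-\int_{t_0}^v\mu_0)$, $\theta$ stands for $\Theta+\Theta'$, and the $\pi_s$ are nonnegative measures. We use only this form. Let $\cH$ be the class of functions (\ref{h}) in which $m$ is any measurable function and both $m$ and $h$ take values in $[1/B,B]$.

\begin{enumerate}
\item[A.2] The consecutive records more than $\ell$ apart have an expected density $h\in\cH$.
\end{enumerate}
No smoothness is required of $m$, of the incidence, or of $\pi_s$ as a function of $s$. Under A.2 the washout bias is at least $(D-w)^2/(2B)$.

Take $\delta=1/\log n$. Let $U_{ij}$ be the age of the first record of subject $i$ after $s_j$. For $s_j+\ell<x\le\min(s_j+b,t)$, define
\begin{align*}
H_j(x;h)&=\int_{I_j}\int_{s_j+\ell}^xh(s,v)\,dv\,ds,\\
\widehat H_j(x)&=\frac1n\sumi I(\cN_i\cap I_j\ne\emptyset,\ s_j+\ell<U_{ij}\le x)\,Y_i(s_{j-1},U_{ij})\,\widehat K(s_{j-1},U_{ij}).
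\end{align*}
With $\epsilon_n=n^{-1/2}\log^3n$, the set of models that fit the visible gaps is
$$
\cC=\Big\{\tilde h\in\cH:\ \max_j\sup_x|H_j(x;\tilde h)-\widehat H_j(x)|\le\epsilon_n\Big\}.
$$
Let $p(x;\tilde h)=\sum_j\int_{I_j}\int_{(s_j+b,x]}\tilde h(s,v)\,dv\,ds$, which is the sum in (\ref{dec}) computed from $\tilde h$. Choose any $\hat h\in\cC$, or any $\hat h\in\cH$ if $\cC$ is empty, and set
$$
\widehat G_1(x)=\widehat W(x)-p(x;\hat h).
$$

\begin{theorem}
If Assumptions A.1 and A.2 hold, then
$$
\sup_{x\in[t_0,t]}|\widehat G_1(x)-G_1(x)|=O_P(n^{-\kappa}\log^8n),\qquad
\kappa=\frac1\pi\arcsin\Big(\frac{w-\ell}{D-\ell}\Big).
$$
In particular, $G_1$ is identified on $[t_0,t]$, however small $w-\ell$ is.
\end{theorem}

\subsection{The Proposed Estimator with a Patient-Specific Frailty}

If a patient keeps the same latent rate for life, then repeated records carry information about that rate, and faster convergence is possible.

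\begin{enumerate}
\item[A.3] There is a frailty $\Theta\ge0$ such that, given $(T_1,\Theta)$, the records after $T_1$ form a Poisson process with intensity $\Theta\lambda_0(v)$, stopped at death. After $T_1$, death has hazard $\mu(v)$, independently of $T_1$, $\Theta$ and the records. The unknown functions satisfy $1/B\le\lambda_0\le B$ and $\mu\le B$, and $\Pr(T_1\in dv,\ \Theta\ge1/B)\ge dv/B$ on $(t_0,t]$.
\end{enumerate}
The joint law of $(T_1,\Theta)$ is otherwise arbitrary. It may have an atom at $\Theta=0$, and no moment of $\Theta$ need exist. The mortality of undiagnosed people is not modelled. With $\Lambda_0(v)=\int_{t_0}^v\lambda_0$, define the \emph{span ratio}
$$
\rho(\lambda_0)=\max_{t_0\le s\le t-w}\frac{\Lambda_0(t)-\Lambda_0(s)}{\Lambda_0(s+w)-\Lambda_0(s)} .
$$
It equals $D/w$ when $\lambda_0$ is constant.

We estimate $\int\mu$ by the Nelson--Aalen estimator among subjects who already have a visible record. We estimate $\Lambda_0$ up to scale by conditioning on record counts, as in \citet{wqc}. Cover $(s_1,t]$ by the fewest subintervals $J_k=(a_k,a_k+w/2]$ such that consecutive ones overlap by at least $w/4$. For each $k$, take the subjects with $Y_i(a_k-\delta,a_k+w/2)=1$ who have a record in $(a_k-\delta,a_k]$ and a record in $J_k$. Average the empirical distributions of their records in $J_k$. Rescale these averages successively to give equal mass to each overlap, and join them into a nondecreasing function $\widehat\Lambda_0$.

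For $s_j+b\le v\le t$, let
$$
r_j(v)=\frac{\Lambda_0(v)-\Lambda_0(s_j)}{\Lambda_0(s_j+b)-\Lambda_0(s_j)} .
$$
Let $Q_j$ be the law of $\min(T_2,t)$ for a patient alive at age $s_j+b$. Write $\hat r_j$ and $\widehat Q_j$ for the plug-in estimators. With $L_k$ the Laguerre polynomial of degree $k$, define
$$
u_n(k,r)=\frac1r\int_0^{\log n}e^{-y/r}L_k(y)\,dy .
$$
For $r<2$, letting the upper limit tend to infinity gives the weight $(1-r)^k$ of \citet{gt}. Let $N_{ij}$ be the number of records of subject $i$ in $(s_j,s_j+b]$. For $s_j+b<t$, set
\begin{multline*}
\hat p_j=\frac1n\sumi Y_i(s_{j-1},s_j+b)\,\widehat K(s_{j-1},s_j+b)\,I(\cN_i\cap I_j\ne\emptyset)\\
\times\Big\{I(N_{ij}=0)-\int u_n(N_{ij},\hat r_j(v))\,\widehat Q_j(dv)\Big\}.
\end{multline*}
The estimator is $\widetilde G_1(t)=\widehat W(t)-\sum_j\hat p_j$. It has a closed form and involves no model for the frailty distribution.

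\begin{theorem}
Suppose that Assumptions A.1 and A.3 hold and that $\rho(\lambda_0)\le\rho$.
\begin{enumerate}
\item[(a)] With $\delta=1/\log n$, \ $\widetilde G_1(t)-G_1(t)=O_P(n^{-\min(1/2,\,1/\rho)}\log^5n)$.
\item[(b)] If $\rho<2$ and $\delta$ is a sufficiently small constant, then $\widetilde G_1(t)-G_1(t)=O_P(n^{-1/2})$.
\end{enumerate}
\end{theorem}

The estimator in (a) does not use $\rho$. Theorems 2 and 3 are proved in Appendix 2.

\section{CIF Simultaneous Confidence Band}

The set $\cC$ of Section 2.2 also gives a band that accounts for the extrapolation error:
\begin{equation}\label{band}
\Big[\,\widehat W(x)-\sup_{\tilde h\in\cC}p(x;\tilde h)-\epsilon_n,\ \ \widehat W(x)-\inf_{\tilde h\in\cC}p(x;\tilde h)+\epsilon_n\Big],\qquad x\in[t_0,t].
\end{equation}
If $\cC$ is empty, we report $[0,1]$.

\begin{corollary}
Under Assumptions A.1 and A.2, the band (\ref{band}) contains $G_1$ on all of $[t_0,t]$ with probability tending to one, uniformly over the model. Its maximal width is $O_P(n^{-\kappa}\log^8n)$.
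\end{corollary}

\section{Minimax Lower Bounds}

\begin{theorem}
Fix a law of $(A,R,C)$ as in Assumption A.1.
\begin{enumerate}
\item[(a)] If $B$ is large enough, there is $c>0$ with the following property. For all large $n$, every estimator of $G_1(t)$ has error at least
$$c\,n^{-\kappa}/\log^3n$$
with probability at least $1/4$ under some law satisfying A.1 and A.2.
\item[(b)] Fix $\lambda_0$ bounded away from zero and infinity, and let $\rho=\rho(\lambda_0)$. If $B$ is large enough, the same holds for the laws satisfying A.1 and A.3 with this $\lambda_0$, with error at least
$$c\,\max\{n^{-1/2},\ n^{-1/\rho}/\log^2n\}.$$
\end{enumerate}
Both bounds hold even if the law of $(A,R,C)$ is known and it is known that nobody dies before $\tau$.
\end{theorem}

The proof is in Appendix 3. Table 1 lists some of the resulting exponents. Under A.3, root-$n$ estimation is possible for $\rho<2$ and impossible for $\rho>2$. With a constant baseline, a window of 25 years thus supports root-$n$ estimation over any span shorter than 50 years on which A.1 holds.

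\begin{table}[h]
\centering
\caption{Exponent $e$ in the minimax rate $n^{-e}$, up to logarithms, for $\ell=0$ and constant $\lambda_0$.}
\begin{tabular}{lcccc}
\hline
Span divided by window, $D/w$ & 1.5 & 2 & 3 & 4\\
\hline
Gap-specific rates (A.2) & 0.232 & 0.167 & 0.108 & 0.080\\
Patient-specific frailty (A.3) & 0.500 & 0.500 & 0.333 & 0.250\\
\hline
\end{tabular}
\end{table}

The restriction on mortality in A.3 cannot simply be dropped. Fix $\theta>0$ and $v\in(t_0+w,t)$. Let half of the population have a first record before $v-w$, followed by Poisson records at rate $\theta$. Let the other half have Poisson records at rate $\theta$ from age $v-w$ onward. One of the halves dies at age $v$, and the other survives beyond $\tau$. A window that ends before $v$ does not show which half dies. A window that reaches $v$ begins at or after $v-w$, where the two halves have the same law. The two possibilities therefore give the same distribution of the data, yet their values of $G_1(t)$ differ by $\{e^{-\theta w}-e^{-\theta(t-v+w)}\}/2$. Mixing over $v$ makes $T_2$ continuous.

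\section{Concluding Remarks}

With a finite look-back, the longest possible washout estimates the upper end of an interval, and under the condition of Theorem 1 the data alone cannot narrow that interval. Under A.2 or A.3, the repeated records of known patients, including prevalent cases whose onset age is unknown, identify the CIF. The ratio of the window to the span then sets the exponent of the optimal rate.

Several limitations should be stated. The powers of $\log n$ in the upper and lower bounds do not match. Assumptions A.2 and A.3 restrict the visible gaps and can be checked there, but their validity for gaps longer than $w$ cannot be checked. The fit in Section 2.2 uses the constant $B$ and is not a convex problem when $m$ is unknown. The band (\ref{band}) is conservative. Assumption A.1 excludes birth-cohort effects and requires follow-up at all ages in $(t_0,t]$, so ages below $c_L$ are not covered. The results are asymptotic, and we have not studied finite-sample performance.

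\begin{thebibliography}{99}
\bibitem[Aalen and Johansen(1978)]{aj} Aalen, O.~O. and S.~Johansen (1978). An empirical transition matrix for non-homogeneous Markov chains based on censored observations. {\em Scandinavian Journal of Statistics} 5, 141--150.
\bibitem[Andersen et~al.(1993)]{abgk} Andersen, P.~K., {\O}.~Borgan, R.~D. Gill, and N.~Keiding (1993). {\em Statistical Models Based on Counting Processes}. Springer.
\bibitem[Brameld et~al.(2003)]{brameld} Brameld, K.~J., C.~D.~J. Holman, D.~M. Lawrence, and M.~S.~T. Hobbs (2003). Improved methods for estimating incidence from linked hospital morbidity data. {\em International Journal of Epidemiology} 32, 617--624.
\bibitem[Brown and Grabovsky(2024)]{bg} Brown, H.~J. and Y.~Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. {\em SIAM Journal on Mathematical Analysis} 56.
\bibitem[Good and Toulmin(1956)]{gt} Good, I.~J. and G.~H. Toulmin (1956). The number of new species, and the increase in population coverage, when a sample is increased. {\em Biometrika} 43, 45--63.
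\bibitem[Gorfine et~al.(2025)]{gzs} Gorfine, M., D.~M. Zucker, and S.~Shoham (2025). Cumulative incidence function estimation using population-based biobank data. {\em Biometrics} 81, ujaf049. arXiv:2403.18464.
\bibitem[Hallas et~al.(1997)]{hallas} Hallas, J., D.~Gaist, and L.~Bjerrum (1997). The waiting time distribution as a graphical approach to epidemiologic measures of drug utilization. {\em Epidemiology} 8, 666--670.
\bibitem[Hunter(1976)]{hunter} Hunter, D. (1976). An upper bound for the probability of a union. {\em Journal of Applied Probability} 13, 597--603.
\bibitem[Keret and Gorfine(2023)]{kg} Keret, N. and M.~Gorfine (2023). Unlocking retrospective prevalent information in EHRs: a pairwise pseudolikelihood approach. arXiv:2309.01128.
\bibitem[Orlitsky et~al.(2016)]{osw} Orlitsky, A., A.~T. Suresh, and Y.~Wu (2016). Optimal prediction of the number of unseen species. {\em Proceedings of the National Academy of Sciences} 113, 13283--13288.
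\bibitem[Polyanskiy and Wu(2019)]{pw} Polyanskiy, Y. and Y.~Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Ransford(1995)]{ransford} Ransford, T. (1995). {\em Potential Theory in the Complex Plane}. Cambridge University Press.
\bibitem[St{\o}vring and Vach(2005)]{stovring} St{\o}vring, H. and W.~Vach (2005). Estimation of prevalence and incidence based on occurrence of health-related events. {\em Statistics in Medicine} 24, 3139--3154.
\bibitem[Szeg\H{o}(1975)]{szego} Szeg\H{o}, G. (1975). {\em Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W. and J.~A. Wellner (1996). {\em Weak Convergence and Empirical Processes}. Springer.
\bibitem[Wang et~al.(2001)]{wqc} Wang, M.-C., J.~Qin, and C.-T. Chiang (2001). Analyzing recurrent event data with informative censoring. {\em Journal of the American Statistical Association} 96, 1057--1065.
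\bibitem[Zucker and Gorfine(2026)]{zg} Zucker, D.~M. and M.~Gorfine (2026). Efficient cumulative incidence estimation in biobank studies using all prevalent and incident events. arXiv:2606.19041.
\end{thebibliography}

\appendix

\section*{Appendix 1: Proof of Theorem 1}

\paragraph{Bounds and identification.}
In any history, the number of episodes started by age $v$ minus the number closed is 0 or 1, and it is 0 if $T_1>v$. At least one episode starts by $t$ if $T_1\le t$. Taking expectations gives the bounds.

For $b'<w$, count the records at ages $x\le v$ with no record in $(x-b',x)$. Also count the records at ages $x\le v-w$ with no record or death in $(x,x+b']$. The means of both counts are identified by (\ref{ipw}). The counts are at most $1+D/b'$, so the means converge to $\alpha(v)$ and $\beta(v)$ as $b'\uparrow w$.

\paragraph{Construction.}
Let $\zeta(v)$ be the probability of dying by age $v$ with no open episode. Then $1-\alpha+\beta-\zeta\ge0$, since this is the probability of being alive with no open episode. Also $\alpha(t)+\zeta(t)\le\alpha(t)+1-S(t)\le1$.

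Let $G^*$ be a convex combination, on $[t_0,t]$, of $\alpha$ and the running supremum of $\alpha-\beta$. Then $G^*$ and $\alpha-G^*$ are nondecreasing and $\alpha-G^*\le\beta$. We construct a law with CIF $G^*$.

Regard an episode as a path from its start until closure, death or $\tau$. Let $\Gamma$ be the expected counting measure of episodes under the true law, and disintegrate it with respect to the starting age. In the new law, whenever an episode starts, its path is drawn from this conditional distribution.

On $(t_0,t]$, an undiagnosed person starts a first episode with sub-distribution $G^*$ or dies with sub-distribution $\zeta$. This is possible because $G^*(t)+\zeta(t)\le1$. A person whose episode closes joins a queue. Those who are still undiagnosed and alive at $t$ join it at $t$. People leave the queue to start an episode, with measure $d(\alpha-G^*)$ up to $t$ and $d\alpha$ afterwards. After $t$ they also leave it by death, with measure $d\zeta$.

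The intended cumulative inflow minus the intended cumulative outflow is $\beta-\alpha+G^*\ge0$ before $t$, and $1-\alpha+\beta-\zeta\ge0$ after $t$. We can therefore use the quantile coupling. An entrant receives a level equal to the cumulative inflow at entry, randomized uniformly over any jump. The entrant leaves when the cumulative outflow reaches that level, which almost surely is not before entry. The type of exit is drawn in proportion to the two outflow measures.

The intended flows are the actual ones, by induction in steps of length $w$. If the starts have measure $\alpha$ up to age $x$, then the closures have measure $\beta$ up to $x+w$, because closing takes at least $w$ years. The coupling then produces the intended exits up to $x+w$. So the new law has CIF $G^*$, episode measure $\Gamma$, and the same law of $T_2$ on $(t_0,\tau]$ as the true law.

\paragraph{Equality of the observed laws.}
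Suppose that a window $(A,C]$ contains a record. As $C-A\le w$, the window contains no record of an earlier episode, and the current episode does not close by $C$. The records in the window and the survival status through $C$ are thus functions of one episode. So the joint law of these quantities, on the event that the window is nonempty, is determined by $\Gamma$. On the complementary event it follows by subtraction from the law of $T_2$. Since $R\le C$, the selection $T_2>R$ acts in the same way under both laws. \qed

\section*{Appendix 2: Proofs of Theorems 2 and 3 and Corollary 1}

We write $\lesssim$ for inequality up to a constant that depends only on the fixed constants of the model.

\paragraph{Preliminaries.}
We use two standard facts. First, a Vapnik--Chervonenkis class of functions bounded by $M$ has expected uniform empirical error $\lesssim Mn^{-1/2}$ \citep[Section 2.14]{vw}. Second, a Nelson--Aalen estimator has uniform error $O_P(n^{-1/2})$ on an interval where the at-risk probability is bounded below. This follows from its martingale representation and Lenglart's inequality \citep[Section IV.1]{abgk}.

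By A.1, $E\,Y_i(s,v)\ge\delta/B^2$ when $v-s\le w-\delta$. On this range, $K\le B^2/\delta$ and
\begin{equation}\label{kk}
\sup|\widehat K-K|=O_P(\delta^{-2}n^{-1/2}).
\end{equation}
A subject contributes at most $1+D/b$ terms to $\widehat W$ and at most one term to each $\widehat H_j$. With $K$ in place of $\widehat K$, these estimators are unbiased by (\ref{ipw}). They are then sums of boundedly many weighted empirical distribution functions. There are at most $D/\delta$ indices $j$, so
\begin{equation}\label{ww}
\sup_x|\widehat W-W|=O_P(\delta^{-2}n^{-1/2}),\qquad
\max_j\sup_x|\widehat H_j(x)-H_j(x;h)|=O_P(\delta^{-2}n^{-1/2}),
\end{equation}
where the second statement is under A.2.

\subsection*{Proof of Theorem 2 and Corollary 1}

By (\ref{ww}), with probability tending to one, $h\in\cC$ and $\sup|\widehat W-W|\le\epsilon_n$. On this event the band covers $G_1$, by (\ref{dec}). It remains to prove that, on the same event, every $\tilde h\in\cC$ satisfies
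\begin{equation}\label{stab}
\sup_{x\le t}|p(x;\tilde h)-p(x;h)|\lesssim n^{-\kappa}\log^8n .
\end{equation}

For $s_j+\ell<t$, define
$$
F_j(z)=\delta^{-1}\int_{I_j}\int e^{-\theta(z-s-\ell)}\,\pi_s(d\theta)\,ds ,
$$
so that $\int_{I_j}h(s,v)\,ds=\delta\,m(v)F_j(v)$. The function $F_j$ is analytic and bounded by $B^2$ on $\re z>s_j+\ell$. On $(s_j+\ell,t]$ it is nonincreasing and at least $B^{-2}$. Define $\tilde m$ and $\tilde F_j$ from $\tilde h$ in the same way. Since both $h$ and $\tilde h$ belong to $\cC$,
\begin{equation}\label{weak}
\Big|\int_J(mF_j-\tilde m\tilde F_j)\Big|\le\eta:=4\epsilon_n/\delta
\quad\text{for all intervals } J\subset(s_j+\ell,\ \min(s_j+b,t)].
\end{equation}

\paragraph{Step 1: eliminating the unknown age effect.}
Fix $i$ with $s_i+b<t$ and put $a=s_{i+1}+\ell$. The function
$$
\Psi_i=F_i\tilde F_{i+1}-\tilde F_iF_{i+1}
$$
is analytic and bounded by $2B^4$ on $\re z>a$. On the real axis,
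$$
m\Psi_i=\tilde F_{i+1}(mF_i-\tilde m\tilde F_i)-\tilde F_i(mF_{i+1}-\tilde m\tilde F_{i+1}).
$$
The factors $\tilde F_i$ and $\tilde F_{i+1}$ are monotone and bounded. Integration by parts and (\ref{weak}) therefore give $|\int_Jm\Psi_i|\lesssim\eta$ for all intervals $J\subset(a,s_i+b]$.

\paragraph{Step 2: a pointwise bound on the visible gaps.}
Let $J\subset[a+\delta,s_i+b]$ be a closed interval of length $\delta/2$. Let $P$ be the Taylor polynomial of $\Psi_i$ of degree $q=\lceil\log n\rceil$ at the midpoint of $J$. Cauchy's estimates on a disc of radius $\delta$ give $|\Psi_i-P|\lesssim4^{-q}\le1/n$ on $J$.

Write $\|P\|$ for the maximum of $|P|$ on $J$. Markov's inequality for polynomials states that $|P'|\le2q^2\|P\|/|J|$ on $J$. Hence $P$ has constant sign and $|P|\ge\|P\|/2$ on a subinterval of length $|J|/(4q^2)$. We apply Step 1 on that subinterval and use $m\ge1/B$. This gives $\|P\|\lesssim\eta q^2/\delta$, and so
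$$
|\Psi_i|\lesssim n^{-1/2}\log^7n\quad\text{on }[a+\delta,\ s_i+b].
$$

\paragraph{Step 3: extrapolation.}
The two-constants theorem \citep[Section 4.3]{ransford} says the following. If an analytic function is bounded by $M$ on a domain and by $\epsilon\le M$ on a part of the boundary, then it is bounded by $M(\epsilon/M)^{\omega}$, where $\omega$ is the harmonic measure of that part.

Consider the right half-plane slit along $[0,b_1]$. The harmonic measure of the slit is $\omega(z)=(2/\pi)\re\arcsin(b_1/z)$, since this bounded harmonic function equals 1 on the slit and 0 on the imaginary axis. We move the origin to $a+\delta$, so that $b_1=w-\ell-4\delta$. Every $v\in(s_i+b,t]$ is within $D-\ell$ of the new origin, so $\omega\ge2\kappa-O(\delta)$ at $v$. As $n^{O(\delta)}$ is bounded,
\begin{equation}\label{psi}
|\Psi_i(v)|\lesssim n^{-\kappa}\log^7n\qquad\text{for } s_i+b<v\le t .
\end{equation}

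\paragraph{Step 4: chaining across ages.}
Put $g_j=\tilde F_j/F_j$, so that $g_{i+1}-g_i=\Psi_i/(F_iF_{i+1})$. Let $k>j$, and let $v\le t$ lie in the cell $(s_{k-1}+b,s_k+b]$. Summing (\ref{psi}) over $i=j,\ldots,k-1$ gives $|g_j(v)-g_k(v)|\lesssim n^{-\kappa}\log^8n$. Now
$$
\tilde m\tilde F_j-mF_j=\frac{\tilde F_j}{\tilde F_k}\,(\tilde m\tilde F_k-mF_k)+mF_j\Big(\frac{g_j}{g_k}-1\Big).
$$
The ratio $\tilde F_j/\tilde F_k$ has supremum and total variation $\lesssim1$ on the cell. The cell lies in the range where (\ref{weak}) applies with index $k$. So the integral of the left side over any subinterval of the cell is $\lesssim\eta+\delta n^{-\kappa}\log^8n$ in absolute value.

Finally, $p(x;h)=\sum_j\delta\int_{(s_j+b,x]}mF_j$. Summing over $j$ and $k$ bounds the left side of (\ref{stab}) by a constant times $\eta/\delta+n^{-\kappa}\log^8n$. Since $\kappa<1/2$, this proves (\ref{stab}). \qed

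\subsection*{Proof of Theorem 3}

\paragraph{The weights.}
We use the classical facts \citep[Sections 5.1 and 7.21]{szego}
$$
\sum_{k\ge0}L_k(y)\frac{\vartheta^k}{k!}=e^{\vartheta}\mathsf J_0(2\sqrt{\vartheta y}),\qquad |L_k(y)|\le e^{y/2}\qquad(y,\vartheta\ge0),
$$
where $\mathsf J_0$ is the Bessel function, which satisfies $|\mathsf J_0|\le1$. Termwise integration gives $\int_0^\infty r^{-1}e^{-y/r}\mathsf J_0(2\sqrt{\vartheta y})\,dy=e^{-\vartheta r}$. Hence, if $N$ is Poisson with any mean $\vartheta\ge0$,
\begin{equation}\label{bias}
|E\,u_n(N,r)-e^{-\vartheta r}|\le n^{-1/r}.
\end{equation}
Moreover, for all $k$ and all $1\le r\le\bar r$,
\begin{equation}\label{size}
|u_n(k,r)|+|\partial_ru_n(k,r)|\le M_n:=\int_0^{\log n}(2+y)\,e^{y(1/2-1/\bar r)}\,dy .
\end{equation}

\paragraph{Bias.}
Let $E_j$ be the event that there is a record in $I_j$ and that $T_2\ge s_j+b$. Given $E_j$ and $\Theta$, the number of records in $(s_j,s_j+b]$ is Poisson with mean $\vartheta_j=\Theta\{\Lambda_0(s_j+b)-\Lambda_0(s_j)\}$. This is true whether or not the record in $I_j$ was the first. Also, $\min(T_2,t)$ has law $Q_j$, independently of the Poisson process. Therefore
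$$
p_j(t)=E\Big[I(E_j)\Big\{e^{-\vartheta_j}-\int e^{-\vartheta_jr_j(v)}\,Q_j(dv)\Big\}\Big].
$$
Let $\check p_j$ be $\hat p_j$ computed with the true $K$, $r_j$ and $Q_j$. The bounds on $\lambda_0$ give $1\le r_j\le\rho+c_0\delta$ for a constant $c_0$. Put $\bar r=\rho+(c_0+1)\delta$. By (\ref{ipw}), (\ref{bias}) and (\ref{size}),
$$
|E\check p_j-p_j(t)|\le n^{-1/\bar r},\qquad \operatorname{Var}(\check p_j)\lesssim M_n^2/(n\delta^2).
$$

\paragraph{Estimated nuisance functions.}
By A.1 and A.3, the probability of being at risk at age $v$ with an earlier visible record is bounded below for $v\in[s_1+b,t]$. The death hazard of such a subject is $\mu(v)$. So the distribution functions $\widehat Q_j$ have uniform error $O_P(n^{-1/2})$.

A subject qualifies for the average on $J_k$ with probability $\gtrsim\delta$. Given qualification and the number of records in $J_k$, those records are independent with density proportional to $\lambda_0$. The average is the conditional mean of the empirical distribution obtained by picking one record at random from each qualifying subject. By Jensen's inequality, its uniform error is $O_P\{(n\delta)^{-1/2}\}$. There are boundedly many intervals, and each overlap has mass bounded below. Hence $\max_j\sup|\hat r_j-r_j|=O_P\{(n\delta)^{-1/2}\}$. In particular, $1\le\hat r_j\le\bar r$ for all $j$ with probability tending to one.

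By (\ref{size}), the function $v\mapsto u_n(k,r_j(v))$ has total variation $\lesssim M_n$. Together with (\ref{kk}), these bounds give $\max_j|\hat p_j-\check p_j|=O_P(M_n\delta^{-2}n^{-1/2})$.

\paragraph{Conclusion.}
Summing over $j$ and using (\ref{dec}) and (\ref{ww}), we obtain
$$
\widetilde G_1(t)-G_1(t)=O_P\big(\delta^{-1}n^{-1/\bar r}+\delta^{-3}M_nn^{-1/2}\big).
$$
If $\delta=1/\log n$, then $n^{-1/\bar r}\lesssim n^{-1/\rho}$ and $M_n\lesssim n^{\max(1/2-1/\rho,\,0)}\log^2n$. This gives (a). If $\rho<2$, fix $\delta$ so that $\bar r<2$. Then $M_n$ is bounded and $n^{-1/\bar r}=o(n^{-1/2})$. This gives (b). \qed

\section*{Appendix 3: Proof of Theorem 4}

In all the laws below, nobody dies before $\tau$, so $(A,R,C)$ has the same distribution in the sample. We use the two-point method. Suppose that the $\chi^2$ divergence between two laws of one observation is at most $1/(2n)$. Then the two samples are within $1/2$ in total variation. So under one of the two laws, any estimator errs by at least half the difference in $G_1(t)$ with probability at least $1/4$. It suffices to bound the divergence for each fixed window $(A,C]$.

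Let $\Phi$ be analytic and bounded by 1 on $\re z>0$, and real on the positive axis. Define
$$
\varphi(\theta)=\frac1{2\pi i}\int_{\re z=x}e^{z\theta}\,\frac{\Phi(z)}{(1+z)^3}\,dz .
$$
This real function does not depend on $x>0$, vanishes for $\theta\le0$, and has Laplace transform $\Phi(z)/(1+z)^3$. Letting $x\downarrow0$ shows that $|\varphi|\le1$ and $|\varphi'|\le1$. Thus $|\varphi(\theta)|\le\min(1,\theta)$. With $\delta=1/\log n$ and a small constant $c_1>0$, put
\begin{equation}\label{sig}
\sigma(\theta)=c_1\delta e^{-\delta\theta}\varphi(\theta),\qquad
\Xi(z)=\int_0^\infty e^{-z\theta}\sigma(\theta)\,d\theta=\frac{c_1\delta\,\Phi(z+\delta)}{(1+z+\delta)^3}.
\end{equation}
Then $\int(1+1/\theta)|\sigma(\theta)|\,d\theta\le2c_1$.

\subsection*{Part (a)}

\paragraph{The test function.}
Let $b_2=w-\ell+\delta$ and $k=\pi^{-1}\log n$, and take
$$
\Phi(z)=n^{-1/2}\cosh\{k\arccos(b_2/z)\}.
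$$
The two boundary values of $\arccos$ on $[1,\infty)$ differ only in sign, so $\Phi$ is analytic on $\re z>0$. There $0\le\re\arccos(b_2/z)\le\pi/2$, so $|\Phi|\le1$. For $0<x\le b_2$ the arccosine is imaginary, so $|\Phi(x)|\le n^{-1/2}$. For $x>b_2$ we have $\Phi(x)\ge\frac12n^{-\arcsin(b_2/x)/\pi}$. Hence
\begin{equation}\label{xi}
\begin{gathered}
|\Xi|\le c_1\delta n^{-1/2}\ \text{ on }[0,w-\ell],\qquad \Xi>0\ \text{ on }(w-\ell,\infty),\\
\Xi\gtrsim\delta n^{-\kappa}\ \text{ on }[D-\ell-2\delta,\ D-\ell-\delta].
\end{gathered}
\end{equation}

\paragraph{The two laws.}
A person has a first record at age $s$ and a rate $\theta$. A second record follows after $\ell$ plus an exponential time with rate $\theta$, and there are no further records. Let $a=1/\{5(\tau-t_0)\}$ and $c_1\le a/8$, and recall that $I_1=(t_0,t_0+\delta]$.

Under $P_0$, first records on $(t_0,\tau]$ have density $a$ with $\theta=0$ and density $a$ with $\theta=1$. There is also a component with density $|\sigma(\theta)|/\theta$ on $I_1\times(0,\infty)$. The remaining probability, which is at least $1/2$ for large $n$, goes to $\cN=\emptyset$.

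To obtain $P_1$, add $\sigma(\theta)/\theta$ to the third component. From the density with $\theta=0$ at age $x$, subtract
$$
I(x\in I_1)\int\frac{\sigma(\theta)}{\theta}\,d\theta+\int_{I_1}\Xi(x-s-\ell)\,I(x>s+\ell)\,ds ,
$$
which is at most $a/2$ in absolute value. Adjust the probability of $\emptyset$ accordingly. Both laws follow the mechanism of Section 2.2 with $m=1$, and $ae^{-(\tau-t_0)}\le h\le2a$. So both satisfy A.2 for large $B$.

Write $[\,\cdot\,]$ for the point mass at a set of records. By construction,
$$
P_1-P_0=\int_{I_1}\int_{s+\ell}^\tau\Xi(v-s-\ell)\,\big([\{s,v\}]-[\{s\}]-[\{v\}]+[\emptyset]\big)\,dv\,ds .
$$

\paragraph{Divergence and separation.}
The signed measure in parentheses projects to zero on any window that misses $s$ or $v$. If a window contains both, then $v-s<w$, and the first bound in (\ref{xi}) applies. So the densities of visible pairs and visible single records, and the probability of an empty window, all change by $O(\delta n^{-1/2})$. Under $P_0$ they are bounded below wherever they change. The divergence is therefore $O(\delta^2/n)$.

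The same signed measure gives the event $T_1\le t$ mass $-I(v\le t)$. By (\ref{xi}), the values of $G_1(t)$ under $P_0$ and $P_1$ differ by
$$
\int_{I_1}\int_0^{t-s-\ell}\Xi(x)\,dx\,ds\ \gtrsim\ \delta^3n^{-\kappa}
$$
for large $n$. This proves (a).

\subsection*{Part (b)}

\paragraph{The test function.}
Let $s_*$ attain the maximum in the definition of $\rho$, and put $w_*=\Lambda_0(s_*+w)-\Lambda_0(s_*)$. From here on we measure all ages on the scale $\Lambda_0$, keeping their names. Records then have constant rate $\Theta$, and $t-s_*=\rho w_*$. Let $I_*=(s_*,s_*+\delta]$. There is $w'=w_*+O(\delta)$ such that $C-s\le w'$ for every window that contains a point $s\in I_*$.

Take $\Phi(z)=\exp\{-(w'+\delta)(\log n)/z\}$. On the disc with centre and radius $w'+\delta$, we have $\re(1/z)\ge1/\{2(w'+\delta)\}$. Hence
\begin{equation}\label{disc}
|\Xi(z)|\le\epsilon:=c_1\delta n^{-1/2}\ \text{ for }|z-w'|<w'+\delta,\qquad
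\Xi(t-s)\gtrsim\delta n^{-1/\rho}\ \text{ for }s\in I_* .
\end{equation}

\paragraph{The two laws.}
Under $P_0$, let $T_1$ have a constant density $a$ on $(t_0,\tau]$ with total mass $1/2$. Let $\Theta$ be independent of $T_1$ with density $\delta e^{-\delta\theta}$. Write $P_{s,\theta}$ for the law of a Poisson process with rate $\theta$ on $(s,\tau]$, and $P^+_{s,\theta}$ for the same law with a record added at $s$. Set
$$
P_1=P_0+\int_{I_*}\int_0^\infty(P^+_{s,\theta}-P_{s,\theta})\,\sigma(\theta)\,d\theta\,ds .
$$
Under both $P_{s,\theta}$ and $P^+_{s,\theta}$, the records after the first are Poisson with rate $\theta$. The density of $(T_1,\Theta)$ at $(x,\theta)$ changes by
$$
\sigma(\theta)\Big\{I(x\in I_*)-\int_{I_*}\theta e^{-\theta(x-s)}I(s<x)\,ds\Big\}.
$$
This is at most $|\sigma(\theta)|$ in absolute value, which is at most half of the density under $P_0$ if $c_1\le a/2$. The probability of $T_1=\infty$ changes by $O(\delta)$. So both laws satisfy A.3 for large $B$. By (\ref{disc}), their values of $G_1(t)$ differ by $\int_{I_*}\Xi(t-s)\,ds\gtrsim\delta^2n^{-1/\rho}$.

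\paragraph{Divergence.}
The laws $P^+_{s,\theta}$ and $P_{s,\theta}$ agree on any window that misses $s$, so only $s\in I_*\cap(A,C]$ contributes. The probability of an empty window is at least $1/2$ under $P_0$, and it changes by at most $\delta\epsilon$.

In a nonempty window, let $x$ be the first visible record, let $y=C-x$, and let $k$ be the number of later records. Given $(x,k)$, the later records are independent and uniform under both laws. Put $r=y/(y+\delta)$. Under $P_0$, the people with $T_1=x$ alone contribute $a(1-r)r^k$ to the density of $(x,k)$.

Let $d_k(x)$ be the change in that density. Its generating function is
$$
\sum_kd_k(x)\,\upsilon^k=I(x\in I_*)\,\Xi\{y(1-\upsilon)\}-\Xi\{x_1+y(1-\upsilon)\}+\Xi\{x_2+y(1-\upsilon)\},
$$
where $x_1\le x_2$ are the endpoints of the range of $x-s$ over $s\in I_*\cap(A,x)$. The last two terms are absent if that set is empty. Each argument that occurs has the form $x'+y(1-\upsilon)$ with $x'\ge0$ and $x'+y\le w'$. For $|\upsilon|<1/r$, it therefore lies in the disc of (\ref{disc}). Cauchy's estimate gives $|d_k(x)|\le3\epsilon r^k$. Where the change is nonzero we have $y\le w'$, so
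$$
\sum_k\frac{d_k(x)^2}{a(1-r)r^k}\le\frac{9\epsilon^2}{a(1-r)^2}\le\frac{9c_1^2(w'+\delta)^2}{an}.
$$
Integrating over $x$ and taking $c_1$ small makes the divergence at most $1/(2n)$. This proves the bound of order $n^{-1/\rho}/\log^2n$.

For the bound of order $n^{-1/2}$, compare $P_0$ with the law in which $a$ is replaced by $a(1+c_1n^{-1/2})$. The divergence is at most $c_1^2/n$, and $G_1(t)$ changes by a constant multiple of $n^{-1/2}$. \qed

\end{document}
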